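# Non-ergodic Equilibria in Misspecified Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Berk–Nash equilibrium of a Markov decision process may spread its mass over several recurrent classes, although an agent who follows the equilibrium strategy sees only one of them. We ask whether these equilibria can be discarded and, if not, what they describe. We first characterize the true transition functions under which an ergodic equilibrium exists for every subjective model and payoff. We then give Berk–Nash equilibrium a learning foundation that does not assume convergence. In smooth, single-peaked models with one parameter, every limit point of beliefs is an equilibrium belief. If beliefs never settle and each period is weighted by its posterior variance, the long-run distribution of outcomes conditional on the agent's belief is an equilibrium supported by that belief. Non-ergodic equilibria are therefore cross-sections of learning cycles. We also characterize the transition functions under which one-parameter learning generically converges, and show that the foundation fails with two parameters.

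## 1 Introduction

The long-run behavior of agents who learn with a wrong model is usually studied through Berk–Nash equilibrium (Esponda and Pouzo, 2016). The justification for the concept is conditional: if behavior settles down, it settles on an equilibrium. The condition is known to be restrictive (Nyarko, 1991; Fudenberg, Romanyuk and Strack, 2017; Esponda, Pouzo and Yamamoto, 2021).

Esponda and Pouzo (2021), henceforth EP, extend the concept to Markov decision processes by requiring the distribution of states and actions to be stationary. Their existence proof uses the convexity of the set of stationary distributions, and so it admits mixtures over several recurrent classes. Such an equilibrium is hard to interpret. Its belief fits data pooled from all the classes, but its strategy never takes the agent from one class to another. We ask whether these non-ergodic equilibria can be discarded and, if not, what they describe.

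To fix ideas, consider a firm that decides each period whether to run a safety program. The program makes accidents less likely, but the firm thinks that it only makes them harmless. Without the program the firm sees many accidents and comes to want it. With the program it sees few and comes to regard it as wasteful. If switching is free, its estimate of the accident rate converges to the point of indifference.

If switching has any small cost, there is instead a band of estimates at which the firm keeps its current arrangement. Every estimate in the band supports an equilibrium that mixes "always protected" with "never protected," and there are no other equilibria. The firm converges to none of them: its estimate sweeps the band forever. Yet collect the periods in which the estimate is near a given value $\theta$. Some come from upward sweeps and some from downward sweeps. Once each period is weighted by the firm's posterior variance, the two kinds occur in exactly the proportions of the equilibrium with belief $\theta$.

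Our results show how general this is. Theorem 1 says that an ergodic equilibrium exists for all subjective models and payoffs if and only if the true process has a closed set of states on which no strategy has two recurrent classes. When this fails, there are identified models, and open sets of payoffs, for which no equilibrium can be a steady state.

Theorem 2, the main result, shows that equilibria describe learning all the same. It covers every smooth, single-peaked model with one parameter, for any true process, discount factor and full-support prior. Every limit point of beliefs is an equilibrium belief. Either beliefs converge and outcome frequencies approach the equilibrium set, or the variance-weighted distribution of beliefs and outcomes approaches the set of mixtures of equilibria. Theorem 3 describes the mixing distribution, and determines it in the example. Theorem 4 identifies the true processes under which one-parameter learning converges for generic payoffs. With two parameters the foundation fails (Proposition 2).

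The closest work on dynamics is Esponda, Pouzo and Yamamoto (2021). For static problems, they describe action frequencies by a differential inclusion, obtain convergence results for one-dimensional models, and exhibit a cycle with three actions. Heidhues, Kőszegi and Strack (2021), Fudenberg, Lanzani and Strack (2021), and Li and Oikonomou (2024) also study convergence and its possible limits in static problems. For Markov problems, Anderson et al. (2024) extend EP to infinite spaces and Ghosh (2024) derives comparative statics. Zhu and Han (2026) study computation and a bandit-type learning rule, assuming that every strategy induces an irreducible chain. Satpathy (2026) finds convergence and cycles under coarse Q-learning, where logit choice makes the stationary distribution unique. We know of no earlier treatment of non-ergodic equilibria, and of no result that represents non-convergent Bayesian learning as a mixture of equilibria.

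Our proofs use several existing ideas. End components come from de Alfaro (1997). The posterior variance is an exact step size in Gaussian learning, as in Heidhues, Kőszegi and Strack (2021); we show that it plays this role asymptotically for arbitrary full-support priors. Weighting a path by its step sizes and telescoping test functions is the closed-measure method of Bolte, Pauwels and Ríos-Zertuche (2023) and Bianchi and Ríos-Zertuche (2021). Borkar (2006) averages controlled Markov noise over all stationary distributions. That a relay with hysteresis averages to a convex combination of its modes is familiar from sliding-mode control (Utkin, 1992).

Sections 2 and 3 set out the model and settle existence. Section 4 solves the example, Section 5 gives the foundation, and Section 6 treats convergence.

## 2 Markov Decision Processes

A **Markov decision process** (MDP) has finite sets of states $\mathbb S$ and actions $\mathbb X$, and a set $G\subseteq\mathbb S\times\mathbb X$ of feasible pairs with at least one pair for each state. It also has an initial distribution, a transition function $Q:G\to\Delta(\mathbb S)$, a payoff function $\pi:G\times\mathbb S\to\mathbb R$, and a discount factor $\delta\in[0,1)$.

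For any transition function $P$, let $O(P)\subseteq G$ be the set of pairs $(s,x)$ such that $x$ is optimal at $s$ when transitions are known to follow $P$. A *strategy* chooses a possibly random action as a function of the state. A *plan* may also depend on the history.

The distributions that are stationary under $Q$ for some strategy form the polytope
$$
\mathcal M=\Big\{m\in\Delta(G):\ \sum_x m(s',x)=\sum_{(s,x)\in G}m(s,x)Q(s'\mid s,x)\ \text{ for all }s'\Big\}.
$$

**Definition 1.** Let $E\subseteq G$ be nonempty, with set of states $\mathbb S(E)$. It is an **end component** if $Q(\mathbb S(E)\mid s,x)=1$ for all $(s,x)\in E$, and each state of $\mathbb S(E)$ can be reached from each other state with positive probability using only pairs in $E$. An end component is **closed** if it contains all feasible pairs at its states. It is **split** if it contains two end components with no common state.

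An end component is not split exactly when it is unichain, that is, when every strategy confined to it has a single recurrent class. Closed end components are maximal, and at least one can be reached from every state. All these notions depend only on which transitions have positive probability.

Along a history, let $m_t\in\Delta(G)$ be the frequency of pairs in periods $0,\dots,t-1$. Let $E_\infty$ be the set of pairs that occur infinitely often. The following facts are standard.

**Lemma 1.** *(i) For any $F\subseteq G$, the maximal end components contained in $F$ have disjoint sets of states. (ii) The support of any $m\in\mathcal M$ is a union of end components with disjoint sets of states, and $m$ conditional on any of them is in $\mathcal M$. (iii) Under any plan, almost surely, $E_\infty$ is an end component and all limit points of $(m_t)$ are in $\mathcal M$.*

*Proof.* In the Appendix.

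## 3 Subjective Markov Decision Processes

### 3.1 Setup

Following EP, a **subjective MDP** (SMDP) adds a family of transition functions $\{Q_\theta:\theta\in\Theta\}$, which need not contain $Q$. Let $Z$ be the set of transitions $z=(s,x,s')$ with $Q(z)\equiv Q(s'\mid s,x)>0$. The SMDP is **regular** if $\Theta$ is a compact subset of a Euclidean space, $\theta\mapsto Q_\theta$ is continuous, and $Q_\theta>0$ on $Z$ for a dense set of $\theta$. Define
$$
K(m,\theta)=\sum_{z=(s,x,s')\in Z}m(s,x)Q(z)\ln\frac{Q(z)}{Q_\theta(z)},\qquad \Theta_Q(m)=\arg\min_{\theta\in\Theta}K(m,\theta).
$$
Write $\bar Q_\mu=\int Q_\theta\,\mu(d\theta)$ and $O(\theta)=O(Q_\theta)$. Action values are continuous in the transition function, so
$$
O(\theta')\subseteq O(\theta)\quad\text{for all }\theta'\text{ close enough to }\theta. \tag{1}
$$

**Definition 2.** A distribution $m\in\mathcal M$ is a **Berk–Nash equilibrium** if $\operatorname{supp}m\subseteq O(\bar Q_\mu)$ for some belief $\mu\in\Delta(\Theta_Q(m))$.

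This is EP's definition with the strategy suppressed. One recovers it by playing $m(x\mid s)$ at states of positive mass and any optimal action elsewhere.

The learning agent is also EP's. She has a full-support prior $\mu_0$, holds the Bayesian posterior $\mu_t$ in period $t$, and chooses, possibly at random, among the maximizers in
$$
W(s,\mu)=\max_{x:(s,x)\in G}\ \sum_{s'}\bar Q_\mu(s'\mid s,x)\big\{\pi(s,x,s')+\delta W(s',\mu')\big\}, \tag{2}
$$
where $\mu'$ is the update of $\mu$ after $(s,x,s')$. The realized transitions $z_t=(s_t,x_t,s_{t+1})$ are drawn from $Q$. All probability statements refer to this true law, and hold for every such prior and policy.

### 3.2 One-parameter SMDPs

When $\Theta\subset\mathbb R$, denote the score of a transition and the expected score by
$$
\ell(z,\theta)=\partial_\theta\ln Q_\theta(z),\qquad g(m,\theta)=\sum_{z=(s,x,s')\in Z}m(s,x)Q(z)\ell(z,\theta).
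$$
Thus $g=-\partial_\theta K$. It is linear in $m$, and we apply it to all vectors $m\in\mathbb R^G$.

**Definition 3.** A **one-parameter SMDP** is an SMDP in which

- $\Theta$ is a compact interval with nonempty interior;
- $\theta\mapsto Q_\theta$ is continuously differentiable, and $Q_\theta>0$ on $Z$ for all $\theta$;
- for each $m\in\mathcal M$ there is $\theta(m)\in\Theta$ such that $g(m,\theta)>0$ for $\theta<\theta(m)$ and $g(m,\theta)<0$ for $\theta>\theta(m)$.

The last condition says that the expected log-likelihood is single-peaked. It holds whenever $K(m,\cdot)$ is strictly convex. It implies that $\Theta_Q(m)=\{\theta(m)\}$, that $\theta(\cdot)$ is continuous on $\mathcal M$, and that $g(m,\theta)=0$ only if $\theta=\theta(m)$. When $m$ is an equilibrium, we call $\theta(m)$ its **equilibrium belief**. By (1), the set of equilibria is compact, and so is the set of equilibrium beliefs.

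### 3.3 Ergodic equilibrium

**Definition 4.** An equilibrium $m$ is **ergodic** if its support is an end component. It is **connected** if, for some supporting belief $\mu$, its support lies in a single end component contained in $O(\bar Q_\mu)$.

In a connected equilibrium the agent can travel between the recurrent classes using only optimal actions. Ergodic equilibria are connected, and the two notions coincide when the optimal strategy is unique. Under identification, only connected equilibria can be steady states.

**Proposition 1.** *In a regular SMDP, suppose that $Q_\theta$ is the same for all $\theta\in\Theta_Q(m)$ and that $m_t\to m$ with positive probability. Then $m$ is a connected equilibrium.*

*Proof.* In the Appendix.

One might therefore want to add ergodicity, or at least connectedness, to Definition 2. The next result says when this can be done without losing existence.

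**Theorem 1.** *Fix $\mathbb S$, $G$ and the true transition function $Q$.*

*(i) If some closed end component is not split, every regular SMDP has an ergodic equilibrium.*

*(ii) If every closed end component is split, there are a one-parameter family and a nonempty open set of payoff functions for which, at every discount factor, no equilibrium is connected.*

*Proof.* In the Appendix.

Part (i) confines EP's fixed-point argument to a unichain component. For part (ii), we take two disjoint sets of states $A$ and $B$, in each of which the agent can stay forever. The agent thinks that states are independent over time and estimates the frequency of $A$. Payoffs send her to $A$ when the estimate is low and to $B$ when it is high. The threshold for leaving $A$ is above the threshold for seeking it, so no single belief makes a round trip optimal.

## 4 Example: precautions with a switching cost

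**MDP.** A firm chooses whether to run a safety program, $x\in\{0,1\}$. An accident, $y'=1$, then occurs with probability $p_x$, where $0<p_1<p_0<1$. The state $s=(e,y)$ records the last action and the last accident indicator, so $s'=(x,y')$. The payoff is
$$
\pi=-kx-(1-x)y'-c\,\mathbf 1\{x\ne e\}.
$$
Let $a=k-(1-\delta)c$ and $b=k+(1-\delta)c$. Assume $c\ge0$ and $p_1<a\le b<p_0$.

**SMDP.** The firm believes that accidents have probability $\theta\in\Theta=[p_1,p_0]$ whatever it does.

**Equilibrium.** *Optimality.* An unprotected firm adopts the program if $\theta>b$, and a protected firm drops it if $\theta<a$. Each is indifferent at its threshold. In all other cases it strictly prefers not to switch.

*Beliefs.* The best fit $\theta(m)$ is the accident rate under $m$, and
$$
g(m,\theta)=\frac{\theta(m)-\theta}{\theta(1-\theta)}.
$$

*Stationary distribution.* Let $n_0$ and $n_1$ be the stationary distributions of never and always running the program. A stationary distribution has as many adoptions as cancellations. If $c>0$, no belief makes both optimal, so every equilibrium is a mixture of $n_0$ and $n_1$.

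*Equilibrium.* A belief below $a$ leads to $n_0$, whose accident rate is $p_0$. A belief above $b$ leads to $n_1$, whose rate is $p_1$. Neither is an equilibrium. For $c=0$, the only equilibrium belief is therefore $k$. For $c>0$, the equilibria are
$$
m^\theta=\frac{\theta-p_1}{p_0-p_1}\,n_0+\frac{p_0-\theta}{p_0-p_1}\,n_1,\qquad\theta\in[a,b]. \tag{3}
$$
Incentives are strict for $\theta\in(a,b)$, yet none of these equilibria is connected.

## 5 Equilibrium foundation without convergence

Consider a one-parameter SMDP, and let $\theta_t$ and $v_t$ be the mean and variance of $\mu_t$. The first step is a law of motion for the posterior mean. It needs neither a prior density nor a bound on the curvature of the likelihood.

**Lemma 2.** *Almost surely:*

*(i) $v_t\to0$, and $\theta_t\to\theta(m)$ along any subsequence on which $m_t\to m$;*

*(ii) $\theta_{t+1}-\theta_t=v_t\big(\ell(z_t,\theta_t)+o(1)\big)$ and $v_{t+1}=v_t(1+o(1))$.*

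*Proof.* In the Appendix.

Thus $v_t$ measures how much period $t$ matters for the agent's belief. We weight periods accordingly. Let $V_T=\sum_{t<T}v_t$, and let
$$
\nu_T=\frac1{V_T}\sum_{t<T}v_t\,\mathbf 1_{(\theta_t,s_t,x_t)}\in\Delta(\Theta\times G),
$$
where $\mathbf 1_{(\cdot)}$ is a point mass. Any weak limit point of $(\nu_T)$ can be written as $\lambda(d\theta)\,m^\theta(s,x)$. Here $\lambda$ is the distribution of beliefs, and $m^\theta$ is the distribution of outcomes conditional on the belief $\theta$.

**Theorem 2.** *In any one-parameter SMDP, the following hold almost surely.*

*(i) The limit points of $(\theta_t)$ form an interval, every point of which is an equilibrium belief.*

*(ii) If $(\theta_t)$ converges, every limit point of $(m_t)$ is a connected equilibrium with belief $\lim_t\theta_t$. If $(\theta_t)$ does not converge, then $V_T\to\infty$.*

*(iii) If $V_T\to\infty$, every limit point $\lambda(d\theta)m^\theta$ of $(\nu_T)$ is a mixture of equilibria: for $\lambda$-almost every $\theta$, the distribution $m^\theta$ is a Berk–Nash equilibrium with belief $\theta$.*

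*Proof.* In the Appendix.

Each equilibrium condition in part (iii) has its own source. Actions are optimal for $Q_\theta$ because the posterior is concentrated, so the value of experimentation vanishes. The distribution $m^\theta$ is stationary because beliefs and weights move slowly compared with the state.

The remaining condition is that $\theta$ is the best fit to $m^\theta$. This is not automatic, since the agent fits her belief to the whole past and not just to the periods in which she held that belief. On a line, however, upward and downward crossings of any level alternate. The net movement of beliefs through $\theta$ is therefore negligible, and by Lemma 2 this net movement is the variance-weighted score at $\theta$.

Theorem 2 does not say that $(\nu_T)$ converges or that every equilibrium receives weight. The next result restricts the mixtures that can arise.

**Theorem 3.** *In any one-parameter SMDP, almost surely on the event $V_T\to\infty$, every limit point $\lambda(d\theta)m^\theta$ of $(\nu_T)$ has the following properties.*

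*(i) Let $\lambda^s$ be the part of $\lambda$ that is singular with respect to Lebesgue measure. For $\lambda^s$-almost every $\theta$, the distribution $m^\theta$ is a convex combination of connected equilibria with belief $\theta$.*

*(ii) Suppose that one strategy is uniquely optimal throughout an open interval $J\subseteq\Theta$. Let $n_1,\dots,n_k$ be the stationary distributions of its recurrent classes, and write $m^\theta=\sum_iw_i(\theta)n_i$. There are constants $\gamma_1,\dots,\gamma_k$, summing to zero, such that*
$$
w_i(\theta)\,g(n_i,\theta)\,\lambda(d\theta)=\gamma_i\,d\theta\quad\text{on }J. \tag{4}
$$

*Proof.* In the Appendix.

By part (i), an equilibrium that cannot be decomposed into connected ones enters only through a density. In particular, in the SMDPs of Theorem 1(ii), beliefs almost surely never settle, and every limit of $(\nu_T)$ is a diffuse mixture of non-ergodic equilibria.

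Part (ii) is a conservation law. While beliefs remain inside $J$, the agent does not leave a recurrent class. Each class therefore carries beliefs across every level of $J$ at the same rate.

EXAMPLE (continued). If $c=0$, Theorem 2(i) gives $\theta_t\to k$. If $c>0$, there is no connected equilibrium, so almost surely $(\theta_t)$ does not converge and $V_T\to\infty$. In any limit of $(\nu_T)$, the conditional outcomes are given by (3), and $\lambda$ has no singular part. Substituting the weight on $n_0$ from (3) into (4) gives
$$
\lambda(d\theta)\ \propto\ \frac{\theta(1-\theta)}{(\theta-p_1)(p_0-\theta)}\,d\theta\quad\text{on }[a,b].
$$
The limit point is unique, so $(\nu_T)$ converges almost surely, and the limit does not depend on the prior. Its support is the entire equilibrium set, no element of which is a steady state. $\square$

The restriction to one parameter cannot be dropped.

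**Proposition 2.** *There is an SMDP in which $\Theta$ is a triangle, $Q_\theta$ is positive and affine in $\theta$, each $K(m,\cdot)$ is convex with a unique minimizer, and almost surely no limit point of the posterior mean is an equilibrium belief.*

*Proof.* In the Appendix.

In that SMDP no weighting of periods can restore Theorem 2. The construction is in the spirit of the cycles of Shapley (1964) and Esponda, Pouzo and Yamamoto (2021): in the plane, beliefs can return to a point without retracing their path.

## 6 Convergence

EP leave open when learning converges. For one-parameter models, the answer again depends only on which true transitions are possible.

**Theorem 4.** *Fix $\mathbb S$, $G$ and $Q$.*

*(i) Suppose that no end component is split. For every one-parameter family, every discount factor, and Lebesgue-almost every payoff function, $(\theta_t)$ converges almost surely to an equilibrium belief. It suffices that the optimal strategy for $Q_\theta$ be unique for a dense set of $\theta$.*

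*(ii) Suppose that some end component is split. There are a one-parameter family, an initial state and a nonempty open set of payoff functions for which, at every discount factor, almost surely neither $(\theta_t)$ nor $(m_t)$ converges.*

*Proof.* In the Appendix.

Several recurrent classes are thus compatible with convergence, as when the agent makes an irreversible choice between unichain regimes. Robust cycles require two regimes such that the agent can stay in either forever and can also move back and forth between them.

**Remark.** Part (i) applies whenever some state follows every pair with positive probability. An instance is EP's search model with finitely many positive wages, $\Theta$ a compact interval in $(0,1)$, $\delta>0$, and firing and offer probabilities in $(0,1)$. The state without an offer can follow every pair. Its subjective probability is affine and nonconstant in $\theta$, and the other probabilities are affine, so $K(m,\cdot)$ is strictly convex. The reservation wage is strictly increasing in $\theta$, so ties occur at finitely many $\theta$. The worker's beliefs therefore converge almost surely to an equilibrium belief.

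## 7 Conclusion

Non-ergodic Berk–Nash equilibria cannot be discarded: without a closed unichain component, they may be the only equilibria. In identified models with strict incentives they are never steady states. With one parameter, however, equilibria describe how an agent whose beliefs never settle behaves conditional on the belief she holds. In that class of models, equilibrium analysis is valid whether or not learning converges.

## Appendix

Let $\mathbb E_t$ denote expectation given the history up to and including $(s_t,x_t)$. We use the strong law for martingales (Williams, 1991, §§12.13–12.14). It says that a square-integrable martingale $N$ with predictable variation $\langle N\rangle$ almost surely converges if $\langle N\rangle_\infty<\infty$, and is $o(\langle N\rangle_T)$ otherwise. In particular, almost surely, for all $z=(s,x,s')\in Z$,
$$
\frac1t\#\{\tau<t:z_\tau=z\}-m_t(s,x)Q(z)\to0. \tag{5}
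$$

**Proof of Lemma 1.** (i) The union of two end components with a common state is an end component.

(ii) Decompose the stationary chain induced by $m(x\mid s)$ into its recurrent classes.

(iii) By the conditional Borel–Cantelli lemma, a pair that occurs infinitely often is followed infinitely often by each of its possible successors. The history eventually uses only pairs in $E_\infty$, and it joins any two of their states. So $E_\infty$ is an end component. The numbers of transitions into and out of a state differ by at most one, so (5) gives the last assertion. $\square$

Let $\|P-P'\|$ be the largest total variation distance between $P(\cdot\mid s,x)$ and $P'(\cdot\mid s,x)$ over $(s,x)\in G$.

**Claim A.** *For every transition function $P$ there is $\eta>0$ such that, if $\int\|Q_\theta-P\|\,\mu(d\theta)<\eta$ and $x$ is a maximizer in (2) at $(s,\mu)$, then $(s,x)\in O(P)$.*

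*Proof.* Under any plan, the laws of the first $n$ transitions under $Q_\theta$ and $P$ are within $n\|Q_\theta-P\|$ in total variation. The two expected payoffs thus differ by at most $C\|Q_\theta-P\|$, where $C=2\max|\pi|/(1-\delta)^2$. The value of $x$ in (2) is the supremum, over plans that begin with $x$, of the $\mu$-average payoff. It is therefore within $C\eta$ of the value of $x$ when $P$ is known. Choose $\eta$ so that $2C\eta$ is below the loss from every suboptimal action under $P$. $\square$

**Proof of Proposition 1.** Let $P$ be the common value of $Q_\theta$ on $\Theta_Q(m)$. Lemma 5 of EP states that, almost surely on the event $m_t\to m$, we have $\mu_t(U)\to1$ for every open $U\supseteq\Theta_Q(m)$. Hence $\int\|Q_\theta-P\|\,d\mu_t\to0$, and Claim A gives $E_\infty\subseteq O(P)$. Since $\operatorname{supp}m\subseteq E_\infty$, Lemma 1(iii) completes the proof. $\square$

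The negative parts of Theorems 1 and 4 use the same construction.

**Claim B.** *Let $H\subseteq G$ have set of states $R$, with $Q(R\mid s,x)=1$ on $H$. Let $E^A,E^B\subseteq H$ be unions of end components with disjoint nonempty sets of states $A$ and $B$. Suppose that both $A$ and $B$ can be reached from every state of $R$ using pairs in $H$. Then there are a one-parameter family and a nonempty open set of payoff functions such that, for every $\delta$, an agent who starts in $R$ stays in $R$, and no connected equilibrium has all its states in $R$.*

*Proof.* Define a pure strategy $\alpha$ on $R$ as follows. On $A$ it uses pairs in $E^A$. Elsewhere it uses a pair in $H$ that begins a shortest path to $A$. Define $\beta$ in the same way for $B$. Let $N=|\mathbb S|\ge2$ and $p=(\min_ZQ)^N$. Then $\alpha$ never leaves $A$, and from each state of $R$ it has a path to $A$ with at most $N-1$ steps and probability at least $p$. The same holds for $\beta$ and $B$.

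Let $u=p/(5N)$ and $\Theta=[u,1-u]$. For all $(s,x)$, let $Q_\theta(s'\mid s,x)$ equal $\theta/|A|$ if $s'\in A$, and $(1-\theta)/|\mathbb S\setminus A|$ otherwise. Write $m(A)$ for the mass that $m$ gives to states in $A$. For $m\in\mathcal M$,
$$
g(m,\theta)=\frac{m(A)-\theta}{\theta(1-\theta)}.
$$
So Definition 3 holds, and $\theta(m)$ is the point of $\Theta$ nearest to $m(A)$.

At $s\in R$, let $\alpha(s)$ pay $0$. If $\beta(s)\ne\alpha(s)$, let $\beta(s)$ pay $\mathbf 1\{s'\in A\}-4u$ when $s\in A$, and $\mathbf 1\{s'\in A\}-2u$ when $s\notin A$. Let all other pairs pay $-1$. Take any payoff function within $u/3$ of this one in the supremum norm.

The agent thinks that her action affects neither the next state nor her next posterior. She therefore maximizes her current expected payoff, both in (2) and when $\theta$ is known. In $R$ she only uses $\alpha$ and $\beta$, so she stays in $R$. Moreover:

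- (a) if $\theta=u$, only $\alpha$ is optimal on $R$;
- (b) if $\theta\le3u$, only $\alpha$ is optimal on $A$;
- (c) if $\theta\ge3u$, only $\beta$ is optimal on $R\setminus A$;
- (d) if $\theta\ge5u$, only $\beta$ is optimal on $R$.

Suppose that $m$ is a connected equilibrium with states in $R$. Let $\theta=\theta(m)$, and let $E$ be an end component with $\operatorname{supp}m\subseteq E\subseteq O(\theta)$. Then $\mathbb S(E)\subseteq R$.

*Case $\theta\le3u$.* If $\mathbb S(E)$ meets $A$, then (b) gives $\mathbb S(E)\subseteq A$. Hence $\theta=1-u>3u$, a contradiction. If it does not meet $A$, then $\theta=u$. By (a), $E$ uses only $\alpha$, so it does meet $A$, again a contradiction.

*Case $\theta>3u$.* If $\mathbb S(E)$ meets $B$, then (c) gives $\mathbb S(E)\subseteq B$ and $\theta=u$. So $\mathbb S(E)$ does not meet $B$. Take any state in $\mathbb S(E)\setminus A$ and follow its $\beta$-path to $B$. By (c), the path stays in $\mathbb S(E)$ until it first enters $A$, so it must enter $A$. Hence the stationary chain with law $m$ visits $A$ during its first $N$ periods with probability at least $p$. It follows that $Nm(A)\ge p$, and so $\theta\ge5u$. By (d), $E$ uses only $\beta$ and therefore meets $B$, a contradiction. $\square$

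**Proof of Theorem 1.** (i) Let $E$ be closed and not split. Let $\Sigma(P)$ be the set of optimal strategies for $P$, and let $I_Q(\sigma)$ be the set of stationary distributions of $\sigma$. Lemmas 1–3 of EP show that $\Sigma$, $I_Q$ and $\Theta_Q$ are upper hemicontinuous with nonempty compact values, and that the first two are convex-valued. Consider
$$
(\sigma,m,\mu)\mapsto\Sigma(\bar Q_\mu)\times\{m'\in I_Q(\sigma):m'(E)=1\}\times\Delta(\Theta_Q(m)).
$$
The middle factor is nonempty because no strategy leaves $E$. The correspondence thus has a closed graph and nonempty convex values, and the Kakutani–Fan–Glicksberg theorem gives a fixed point. Its distribution $m$ is an equilibrium supported in $E$. Since $E$ is not split, Lemma 1(ii) shows that $m$ is ergodic.

(ii) In each closed end component, pick two end components with no common state. Let $E^A$ be the union of the first ones and $E^B$ the union of the second ones. Apply Claim B with $H=G$. $\square$

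**Proof of Lemma 2.** Fix a history on which (5) holds. Let $\tilde m_t$ be the point of $\mathcal M$ nearest to $m_t$, so that $\tilde m_t-m_t\to0$, and let $\tilde\theta_t=\theta(\tilde m_t)$. Since $\ln Q_\theta$ is bounded on $\Theta\times Z$, Bayes' rule and (5) give
$$
\mu_t(d\theta)=\frac1{C_t}\exp\Big\{-t\big[K(\tilde m_t,\theta)-K(\tilde m_t,\tilde\theta_t)+e_t(\theta)\big]\Big\}\,\mu_0(d\theta),
$$
where $\sup_\theta|e_t(\theta)|\to0$. The normalizing constant satisfies $C_t\le e^{o(t)}$, because $\tilde\theta_t$ minimizes $K(\tilde m_t,\cdot)$.

*The variance is not exponentially small.* Let $\Lambda$ be a Lipschitz constant for all the functions $K(m,\cdot)$. Fix $r>0$ at most one sixth of the length of $\Theta$. By full support, all subintervals of $\Theta$ of length $r$ have prior mass at least some $\kappa_r>0$. Within distance $3r$ of $\tilde\theta_t$ there are two such intervals, $I_t$ and $I'_t$, at distance $r$ from each other. The exponential above has integral at least $\kappa_re^{-t(3\Lambda r+o(1))}$ over each. Since $r$ can be arbitrarily small, $C_t=e^{o(t)}$. Also,
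$$
v_t=\frac12\iint(\theta-\theta')^2\,d\mu_t\,d\mu_t\ \ge\ r^2\mu_t(I_t)\mu_t(I_t')\ \ge\ r^2\kappa_r^2\,e^{-t(6\Lambda r+o(1))}.
$$
Letting $r\to0$ shows that $t^{-1}\ln v_t\to0$.

*The tails are exponentially small.* Fix $\eta>0$. By compactness and uniqueness of the minimizer, there is $d>0$ such that $K(m,\theta)-K(m,\theta(m))\ge d$ whenever $m\in\mathcal M$ and $|\theta-\theta(m)|\ge\eta$. Hence
$$
\mu_t\big(|\theta-\tilde\theta_t|\ge\eta\big)\le e^{-t(d-o(1))}=o(v_t). \tag{6}
$$
It follows that $v_t\to0$ and $\theta_t-\tilde\theta_t\to0$, which proves (i).

*The recursion.* Let $q(\theta)=Q_\theta(z_t)$ and $\bar q=\int q\,d\mu_t$. Then $\bar q=q(\theta_t)+o(1)$, and $\bar q$ is bounded away from zero. Bayes' rule gives
$$
\theta_{t+1}-\theta_t=\frac1{2\bar q}\iint(\theta-\theta')\big(q(\theta)-q(\theta')\big)\,d\mu_t\,d\mu_t,
$$
$$
v_{t+1}=\frac1{2\bar q^{\,2}}\iint(\theta-\theta')^2q(\theta)q(\theta')\,d\mu_t\,d\mu_t .
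$$
By (6), the pairs $(\theta,\theta')$ that are not both within $\eta$ of $\tilde\theta_t$ contribute $o(v_t)$ to these integrals and to the one for $v_t$. For the other pairs and large $t$, the difference quotient of $q$ is within $\omega(\eta)$ of $q'(\theta_t)$, and $q(\theta)q(\theta')$ is within $\omega(\eta)$ of $q(\theta_t)^2$. Here $\omega(\eta)\to0$ as $\eta\to0$, by uniform continuity and finiteness of $Z$. Letting $t\to\infty$ and then $\eta\to0$ proves (ii). $\square$

We have $\int\|Q_\theta-Q_c\|\,d\mu_t=O(|\theta_t-c|+\sqrt{v_t})$. Claim A and Lemma 2 therefore imply that, almost surely, every $c\in\Theta$ has an $\eta>0$ such that
$$
(s_t,x_t)\in O(c)\quad\text{for all large }t\text{ with }|\theta_t-c|\le\eta. \tag{7}
$$
Lemma 2 also gives $\theta_{t+1}-\theta_t\to0$, so the set $L$ of limit points of $(\theta_t)$ is a compact interval.

**Claim C.** *Almost surely, for every $c$ in the interior of $L$ there are $n^+,n^-\in\mathcal M$, supported in $O(c)\cap E_\infty$, with $g(n^+,c)>0>g(n^-,c)$.*

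*Proof.* Take $\eta$ as in (7), small enough that $c\pm\eta$ are interior to $L$. Beliefs cross $[c-\eta,c+\eta]$ upward infinitely often. So there are dates $T_k<T_k'$ tending to infinity with $\theta_{T_k}\to c-\eta$, $\theta_{T_k'}\to c+\eta$, and $|\theta_t-c|\le\eta$ for $T_k\le t<T_k'$.

Pass to a subsequence on which $m_{T_k}\to m$, $m_{T'_k}\to m'$, $T_k/T_k'\to\rho$, and the frequency of pairs over $[T_k,T_k')$ converges to some $n^+$. Then
$$
m'=\rho m+(1-\rho)n^+,
$$
and $n^+$ is supported in $O(c)\cap E_\infty$. We have $m,m'\in\mathcal M$, with $\theta(m)=c-\eta$ and $\theta(m')=c+\eta$. Thus $\rho<1$, and $n^+$ satisfies the linear equations that define $\mathcal M$. Since $g(m,c)<0<g(m',c)$, linearity gives $g(n^+,c)>0$. Downward crossings give $n^-$ in the same way. $\square$

**Proof of Theorem 2.** We begin with (ii). If $\theta_t\to c$, then $E_\infty\subseteq O(c)$ by (7). Any limit point $m$ of $(m_t)$ is in $\mathcal M$, is supported in $E_\infty$, and has $\theta(m)=c$. So it is a connected equilibrium. If $(V_T)$ is bounded, Lemma 2(ii) gives $\sum_t|\theta_{t+1}-\theta_t|<\infty$, and $(\theta_t)$ converges.

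(i) If $L$ is a single point, use (ii). Otherwise, let $c$ be interior to $L$. Some convex combination $n$ of the distributions in Claim C has $g(n,c)=0$, and it is an equilibrium with belief $c$. The endpoints of $L$ are equilibrium beliefs because the set of such beliefs is closed.

(iii) Let $\hat\nu_T=V_T^{-1}\sum_{t<T}v_t\mathbf 1_{(\theta_t,z_t)}\in\Delta(\Theta\times Z)$. Given a limit point $\lambda(d\theta)m^\theta$ of $(\nu_T)$, pass to a further subsequence on which $\hat\nu_T\to\hat\nu$. Below, $\varphi$ ranges over polynomials with rational coefficients. These form a countable family that determines finite signed measures on $\Theta$.

*Transitions.* For $z=(s,x,s')\in Z$, the sum
$$
\sum_{t<T}v_t\varphi(\theta_t)\big[\mathbf 1\{z_t=z\}-Q(z)\mathbf 1\{(s_t,x_t)=(s,x)\}\big]
$$
is a martingale with predictable variation $O(V_T)$. It is therefore $o(V_T)$, almost surely on the event $V_T\to\infty$. Hence
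$$
\hat\nu(d\theta,z)=\lambda(d\theta)\,m^\theta(s,x)\,Q(z). \tag{8}
$$

*Stationarity.* Let $a_t=v_t\varphi(\theta_t)$. By Lemma 2, $a_{t+1}-a_t=o(v_t)$. Summation by parts gives, for each state $s$,
$$
\sum_{t<T}a_t\big[\mathbf 1\{s_{t+1}=s\}-\mathbf 1\{s_t=s\}\big]=o(V_T).
$$
Together with (8), this shows that $m^\theta\in\mathcal M$ for $\lambda$-almost every $\theta$.

*Optimality.* Let $(c,s,x)$ be in the support of $\lambda(d\theta)m^\theta$. Since $V_T\to\infty$, the pair $(s,x)$ is played at arbitrarily late dates with $\theta_t$ arbitrarily close to $c$. By (7), $(s,x)\in O(c)$. Thus $\operatorname{supp}m^\theta\subseteq O(\theta)$ for $\lambda$-almost every $\theta$.

*Best fit.* Let $\Psi$ be an antiderivative of $\varphi$. By Lemma 2,
$$
\Psi(\theta_T)-\Psi(\theta_0)=\sum_{t<T}v_t\varphi(\theta_t)\ell(z_t,\theta_t)+o(V_T).
$$
The left side is bounded. Dividing by $V_T$ and using (8) gives $\int\varphi(\theta)g(m^\theta,\theta)\,\lambda(d\theta)=0$. Therefore
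$$
g(m^\theta,\theta)=0\quad\text{for }\lambda\text{-almost every }\theta, \tag{9}
$$
and so $\theta=\theta(m^\theta)$ for $\lambda$-almost every $\theta$. $\square$

For $F\subseteq G$, call $h:\mathbb S\to\mathbb R_+$ **$F$-subharmonic** if $\sum_{s'}Q(s'\mid s,x)h(s')\ge h(s)$ for all $(s,x)\in F$. Such a function is constant on the states of any end component contained in $F$. Indeed, if a state maximizes $h$ within the component, so do all its successors there.

Write $(hm)(s,x)=h(s)m(s,x)$. Given a limit point of $(\nu_T)$, define the signed measure
$$
\Phi_h(d\theta)=g(hm^\theta,\theta)\,\lambda(d\theta),
$$
extended by zero outside $\Theta$.

**Claim D.** *Almost surely on the event $V_T\to\infty$, the following holds for every limit point. Suppose that $J\subseteq\mathbb R$ is an open interval, $O(\theta)\subseteq F$ for all $\theta\in J\cap\Theta$, and $h$ is $F$-subharmonic. Then $\Phi_h$ has a nondecreasing density on $J$.*

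*Proof.* It suffices to show that $\int\varphi'\,d\Phi_h\le0$ for every smooth $\varphi\ge0$ with compact support in $J$. The distributional derivative of $\Phi_h$ is then nonnegative on $J$. We may take $J$ to have rational endpoints, and the inequality is preserved under limits in $h$ and $C^1$ limits in $\varphi$. So countably many choices of $(F,J,h,\varphi)$ suffice. Fix one.

Let $\psi_t=\varphi(\theta_t)\mathbf 1\{(s_t,x_t)\in F\}$. By (7) and compactness of the support of $\varphi$, we have $\psi_t=\varphi(\theta_t)$ for all large $t$. For $f:\mathbb S\to\mathbb R$, write $\Delta f_t=f(s_{t+1})-f(s_t)$. Telescoping the bounded sequence $\varphi(\theta_t)f(s_t)$ and using Lemma 2 gives
$$
\sum_{t<T}\psi_t\,\Delta f_t=-\sum_{t<T}v_t\,\varphi'(\theta_t)\,\ell(z_t,\theta_t)\,f(s_{t+1})+o(V_T). \tag{10}
$$

The increments on the left need not be small, so we first bound their variation. Let
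$$
D_T=\sum_{t<T}\psi_t\,\mathbb E_t\big[(\Delta h_t)^2\big].
$$
Note that $|\Delta(h^2)_t|\le2(\max h)|\Delta h_t|$. For both $f=h$ and $f=h^2$, the martingale part of the left side of (10) thus has predictable variation $O(D_T)$. By the strong law, it is $O(1)+o(D_T)$.

Take $f=h^2$. Whenever $\psi_t>0$,
$$
\mathbb E_t\big[\Delta(h^2)_t\big]=2h(s_t)\,\mathbb E_t[\Delta h_t]+\mathbb E_t\big[(\Delta h_t)^2\big]\ge\mathbb E_t\big[(\Delta h_t)^2\big].
$$
So the left side of (10) is at least $D_T-o(D_T)-O(1)$, while the right side is $O(V_T)$. Hence $D_T=O(V_T)$.

Now take $f=h$. The predictable part of the left side of (10) is nonnegative, and its martingale part is $o(V_T)$. Dividing by $V_T$ and passing to the limit gives
$$
\int\varphi'(\theta)\,\ell(z,\theta)\,h(s')\,d\hat\nu\le0 .
$$
For $\lambda$-almost every $\theta\in J$, the support of $m^\theta$ is a union of end components in $F$. We may therefore replace $h(s')$ by $h(s)$. By (8), the integral then equals $\int\varphi'\,d\Phi_h$. $\square$

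**Proof of Theorem 3.** (i) Let $F$ be one of the finitely many values of $O(\cdot)$, and let $E_1,\dots,E_k$ be the maximal end components contained in $F$. We first find an $F$-subharmonic function that takes distinct values on them.

Let $r_i(s)$ be the largest probability of ever reaching $\mathbb S(E_i)$ from $s$ using only pairs in $F$. Then $1-r_i$ is $F$-subharmonic and vanishes on $\mathbb S(E_i)$. Suppose that, for some $i\ne j$, we had $r_i=1$ on $\mathbb S(E_j)$ and $r_j=1$ on $\mathbb S(E_i)$. Some plan using only $F$ would then visit both sets infinitely often. By Lemma 1(iii), an end component in $F$ would meet both, contradicting maximality. So the functions $1-r_i$ separate the components, and a generic positive combination $h$ of them takes distinct values $h_1,\dots,h_k$ on the components. By Jensen's inequality, the powers $1,h,\dots,h^{k-1}$ are all $F$-subharmonic.

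By (1), the set $\{\theta:O(\theta)=F\}$ is covered by countably many intervals to which Claim D applies. On these intervals each $\Phi_{h^j}$ is absolutely continuous. Hence, for $\lambda^s$-almost every $\theta$ with $O(\theta)=F$,
$$
\sum_{i=1}^k h_i^{\,j}\,g(m^\theta\mathbf 1_{E_i},\theta)=0\qquad\text{for }j=0,\dots,k-1,
$$
where $m^\theta\mathbf 1_{E_i}$ is the restriction of $m^\theta$ to $E_i$. The Vandermonde matrix is invertible, so $g(m^\theta\mathbf 1_{E_i},\theta)=0$ for every $i$. Each nonzero restriction, once normalized, is in $\mathcal M$, has best fit $\theta$, and is supported in the end component $E_i\subseteq O(\theta)$. It is thus a connected equilibrium, and $m^\theta$ is a convex combination of these.

(ii) Let $F$ be the graph of the strategy, and let $h(s)$ be the probability of absorption in its $i$th recurrent class from $s$. Both $h$ and $1-h$ are $F$-subharmonic, and $\Phi_h+\Phi_{1-h}=0$ by (9). By Claim D, $\Phi_h$ has a constant density $\gamma_i$ on $J$. Since $hm^\theta=w_i(\theta)n_i$, this is (4). Summing over $i$ and using (9) gives $\sum_i\gamma_i=0$. $\square$

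**Proof of Proposition 2.** Let the states be the integers modulo 3. At state $i$ the agent can *stay* at $i$ or *move* to $i+1$, and the true transitions are deterministic. Let
$$
\Theta=\{\theta\in\Delta(\mathbb S):\theta^j\ge1/10\text{ for all }j\},\qquad Q_\theta(j\mid s,x)=\theta^j .
$$
Moving pays $0$, and staying at $i$ pays $\mathbf 1\{s'=i-1\}-1/4$. As in Claim B, the agent is myopic. At $i$, she stays if $\theta_t^{i-1}>1/4$ and moves if $\theta_t^{i-1}<1/4$.

If $p$ is the distribution of the next state under $m$, then $K(m,\theta)=-\sum_jp^j\ln\theta^j$ up to a constant. Its unique minimizer is $\theta(p)^j=\max\{1/10,\rho p^j\}$, where $\rho\le1$ makes the coordinates sum to one. For $m\in\mathcal M$, the distribution $p$ is also the state marginal of $m$. Lemma 2(i) remains valid: its proof only needs $C_t=e^{o(t)}$ and the exponential tail bound, which hold with balls in place of intervals.

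*Equilibrium beliefs.* If a stationary distribution uses one move, it uses all three. Optimality would then require $\theta^j\le1/4$ for all $j$, which is impossible. So an equilibrium uses only stays. If $p^i>0$, optimality gives $\theta^{i-1}\ge1/4$, which forces $p^{i-1}>0$. Hence all coordinates of an equilibrium belief are at least $1/4$.

*Limit beliefs.* Suppose that $\theta_{t_n}\to p$, with all coordinates of $p$ at least $1/4$. The state frequencies at $t_n$ then also converge to $p$. We may assume that $s_{t_n}=i+1$ for all $n$. Let $\tau_n<t_n$ be the last date at which the agent moved from $i$, so that $\tau_n\to\infty$.

Along a subsequence, the state frequencies at $\tau_n$ converge to some $\tilde p$. Only state $i+1$ is visited between the two dates. Thus $\tilde p^{i+1}\le p^{i+1}$, and the other two coordinates of $\tilde p$ have the same ratio as those of $p$. It follows that
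$$
\theta(\tilde p)^{i-1}=\big(1-\max\{\tilde p^{i+1},1/10\}\big)\frac{p^{i-1}}{p^{i-1}+p^i}\ \ge\ p^{i-1}\ \ge\ \frac14,
$$
where the first inequality is strict unless $\tilde p=p$. The agent moved at $\tau_n$, so $\theta(\tilde p)^{i-1}\le1/4$. Therefore $\tilde p=p$ and $p^{i-1}=1/4$.

Now $\theta_{\tau_n}\to p$ and $s_{\tau_n}=i$, so the argument can be repeated. Two repetitions show that all three coordinates of $p$ equal $1/4$, a contradiction. $\square$

**Proof of Theorem 4.** (i) Suppose that the optimal strategy is unique for a dense set of $\theta$, and that $L$ is not a single point. Choose $c$ in this set and interior to $L$. Claim C gives two distinct stationary distributions of one pure strategy, both supported in $E_\infty$. So $E_\infty$ contains two recurrent classes of that strategy. It is then a split end component, a contradiction. Hence $(\theta_t)$ converges, and Theorem 2 applies.

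For genericity, fix $\theta$. If $x\ne x'$ are both optimal at $s$, then two pure strategies that differ only in choosing $x$ or $x'$ at $s$ have the same value there. This is a linear equation in $\pi$. It is nontrivial, because the payoff that equals $1$ on $(s,x)$ and $0$ elsewhere gives the first strategy a value of at least $1$ and the second a value of $0$. The payoffs with a tie at $\theta$ thus lie in finitely many hyperplanes. Their union over a countable dense set of $\theta$ is a null set.

(ii) Apply Claim B with $H$ a split end component, and start the agent in $R=\mathbb S(H)$. If $(\theta_t)$ converged, Theorem 2(ii) would give a connected equilibrium with states in $R$, and there is none. If $(m_t)$ converged, then $(\theta_t)$ would converge by Lemma 2(i). $\square$
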